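\documentclass[11pt]{article}

\usepackage{cite}
\usepackage{geometry}
\usepackage{amsmath, amsthm, amssymb, xspace}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\sss}{\textsf{SUBSET-SUM}\xspace}
\newcommand{\xc}{\textsf{EXACT-3-COVER}\xspace}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}
\newcommand{\abs}[1]{\lvert{#1}\rvert}
\newcommand{\norm}[1]{\lVert{#1}\rVert}

\begin{document}

\title{On the hardness of Mumford-Shah type regularization, viewed as a covering problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Alexeev and Ward that least squares
with a \emph{truncated quadratic} penalty is NP-hard, even if an additive error
is allowed. The proof rests on one observation: when the data are large, every
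measurement must see a jump of the signal, so the jumps form a set cover. No
rounding is needed. The argument applies to all fixed regularization
parameters and every fixed error, and its matrices have entries in
$\{-1,0,1\}$. We also reprove the original \sss estimate under a weaker
hypothesis.

\vspace{1mm}
\noindent{\bf Keywords:} inverse problems, Mumford-Shah functional, truncated
quadratic penalty, NP-hard, exact cover, sparse recovery
\end{abstract}

\section{Introduction}

Suppose that a piecewise smooth signal $x\in\bR^N$ is to be estimated from a
noisy observation $y\in\bR^m$ of $Ax$, where $A$ is a given matrix. The
\emph{truncated quadratic minimization problem} asks for the minimum of
\begin{equation}
\cJ(x)=\norm{Ax-y}_2^2+\sum_{j=1}^{N-1}Q(x_{j+1}-x_j),
\qquad Q(t)=\alpha\min\{t^2,\beta\},
\label{eq:opt}
\end{equation}
where $\alpha,\beta>0$. The minimum is attained, because $\cJ$ is the pointwise
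minimum of finitely many least squares objectives. The model comes from image
restoration \cite{GG,BZ}. For $A=I$ it is a discrete Mumford-Shah functional,
which dynamic programming minimizes in polynomial time \cite{Ch}.

\medskip\noindent
For general $A$, Alexeev and Ward \cite{AW} proved that the problem is NP-hard,
even up to an additive error. They encode each binary choice in a \sss instance
by a pair of real variables. They show that exactly one variable in each pair
is large, deduce that all variables are close to $0$ or $1$, round them, and
bound the rounding error. Theirs is the simplest proof for \eqref{eq:opt} that
we know of.

\medskip\noindent
Several neighboring problems are also known to be hard. Natarajan \cite{Na}
reduced exact cover to sparse approximation by means of the incidence matrix.
Exact covers were later used for penalties such as $\ell_0$ and SCAD
\cite{HC,NSID}, and hardness passes from $\ell_0$ to the Potts functional
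\cite{SWD}. The general theorem of Chen et al.\ \cite{CG} requires a penalty
that is concave on some interval $[0,t_0]$, which $Q$ is not. The reductions in
\cite{LJ,BAB} concern the wider class of arbitrary sums of truncated convex
functions. Truncated least squares estimation is shown to be inapproximable in
\cite{ATYC}, under an assumption stronger than P${}\ne{}$NP.

\medskip\noindent
Here we show that Natarajan's matrix already proves the theorem of Alexeev and
Ward, once the data vector is scaled up. The matrix is not new, nor is the idea
of bounding a support from below by the size of a set cover, which appears in
\cite{ABSS} and \cite[Theorem~1]{FKT}. Our point is that this bound survives
when ``nonzero'' is replaced by ``above the threshold of $Q$''. It uses only
the positions of the jumps and never their heights. The paired variables, the
proof that they are nearly binary, and the rounding therefore all disappear.

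\section{The problem in terms of jumps}

Put $n=N-1$, and let $D:\bR^N\to\bR^n$ be the difference matrix, so that $u=Dx$
has entries $u_j=x_{j+1}-x_j$. Call $j$ a \emph{jump} if
$\abs{u_j}\ge\sqrt\beta$. Each jump costs $Q(u_j)=\alpha\beta$. As in
\cite{AW}, we let $A$ act on the differences. Every $u\in\bR^n$ arises from
some signal, namely $x_j=u_1+\dots+u_{j-1}$, and so we have the following.

\begin{lemma}\label{lem:diff}
If $A=TD$ for an $m\times n$ matrix $T$, then $\cJ$ takes the same set of
values as
\[
F(u)=\norm{Tu-y}_2^2+\sum_{j=1}^n Q(u_j),\qquad u\in\bR^n.
\]
\end{lemma}

\section{Reduction from \xc}

Let $S_1,\dots,S_n$ be sets with union $\{1,\dots,m\}$. A \emph{cover} is a
subfamily with the same union, and it is \emph{exact} if its members are
pairwise disjoint. In the problem \xc, each $S_j$ has three elements, $m=3k$,
and one must decide whether an exact cover exists. This problem is NP-complete
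\cite[problem SP2]{GJ}. That is the only outside fact needed for
Corollary~\ref{cor:hard}.

\medskip\noindent
Take for $T$ the incidence matrix, with $T_{ij}=1$ if $i\in S_j$ and $T_{ij}=0$
otherwise, and take $y=(M,\dots,M)$.

\begin{theorem}\label{thm:cover}
Let $S_1,\dots,S_n$ be sets with union $\{1,\dots,m\}$, let $\tau$ be the least
size of a cover, and let $M\ge n(\sqrt\beta+\sqrt{\alpha\beta})$. Then
\[
F(u)=\sum_{i=1}^m\Bigl(M-\sum_{j:\,i\in S_j}u_j\Bigr)^2+\sum_{j=1}^nQ(u_j)
\]
satisfies $\min F\ge\alpha\beta\tau$. If there is an exact cover by $k$ sets,
then $\min F\le\alpha\beta k$.
\end{theorem}

\begin{proof}
Let $u\in\bR^n$. If the sets indexed by the jumps form a cover, then there are
at least $\tau$ jumps, and they cost at least $\alpha\beta\tau$. Otherwise some
$i$ lies in none of these sets. Every $u_j$ in the $i$th square is then less
than $\sqrt\beta$, so this square alone is at least
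$(M-n\sqrt\beta)^2\ge\alpha\beta n^2\ge\alpha\beta\tau$.

\medskip\noindent
Given an exact cover by $k$ sets, put $u_j=M$ for its members and $u_j=0$ for
the other sets. All the squares vanish, and $F(u)=\alpha\beta k$.
\end{proof}

\begin{corollary}\label{cor:hard}
Fix rational $\alpha,\beta>0$ and any $E\ge0$. Computing $\min\cJ$ to within an
additive error $E$ is NP-hard, even if $A$ has entries in $\{-1,0,1\}$ and $y$
has integer entries of magnitude $O(N)$.
\end{corollary}

\begin{proof}
In an instance of \xc, a cover has at least $k$ triples, with equality if and
only if it is exact. Fix an integer $r>2E/(\alpha\beta)$, and apply
Theorem~\ref{thm:cover} and Lemma~\ref{lem:diff} to $r$ disjoint copies of the
instance, using the least admissible integer $M$. Then
$\min\cJ\le\alpha\beta rk$ if an exact cover exists, and
$\min\cJ\ge\alpha\beta r(k+1)$ if not. These bounds differ by more than $2E$,
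so an estimate of $\min\cJ$ decides the instance. The matrix $A=TD$ and the
vector $y$ have the stated form and can be written down in polynomial time.
\end{proof}

\noindent
This completes the proof of the hardness theorem. It is equally hard to find a
rational $x$ with $\cJ(x)\le\min\cJ+E$, since one could then evaluate $\cJ(x)$.
As all the numbers involved are polynomially bounded, the problem is NP-hard in
the \emph{strong} sense, which the \sss reduction of \cite{AW} does not show.

\section{Connection to \sss and sparse recovery}

Alexeev and Ward derive hardness from an explicit estimate
\cite[Theorem~2]{AW}. We did not need it, but it too has a shorter proof. The
function below and the final rounding step are theirs. The simplification is to
charge each $x_i$ separately for being far from $0$ and for being far from $1$.
This replaces the analysis of which variables are large, and it weakens their
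hypothesis $P\ge2k/\eps^2$ to $P\ge1/\eps^2$.

\begin{theorem}\label{thm:sum}
Let $a_1,\dots,a_k$ and $C$ be nonzero integers, let
$0<\eps\le1/(4\sum_i\abs{a_i})$, and let $P\ge1/\eps^2$. Put
$\rho(t)=\min\{1,t^2/\eps^2\}$ and, for $x\in\bR^{2k}$,
\[
f(x)=\Bigl(C-\sum_{i=1}^ka_ix_i\Bigr)^2
+\sum_{i=1}^k\Bigl[\rho(x_i)+\rho(x_{i+k})+P(1-x_i-x_{i+k})^2\Bigr].
\]
Then $\min f=k$ if $\sum_{i\in S}a_i=C$ for some $S\subseteq\{1,\dots,k\}$, and
$\min f\ge k+\frac14$ otherwise.
\end{theorem}

\begin{proof}
If $\abs{x_i}\ge2\eps$, the first term of the $i$th bracket is $1$. If
$\abs{1-x_i}\ge2\eps$, one of its other two terms is at least $1$, because
$x_{i+k}$ and $1-x_i-x_{i+k}$ add up to $1-x_i$. Since $\eps\le\frac14$, at
least one of the two conditions holds for each $i$. So the brackets total at
least $k$, and they total at least $k+1$ unless each of $x_1,\dots,x_k$ is
within $2\eps$ of $\{0,1\}$. In that event $\sum_ia_ix_i$ is within $\frac12$ of
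a subset sum, and if no subset sum equals $C$, the leading square is at least
$\frac14$.

\medskip\noindent
If $\sum_{i\in S}a_i=C$, then $x_i=\mathbf 1_S(i)$ and $x_{i+k}=1-x_i$ give
$f(x)=k$.
\end{proof}

\noindent
Neither proof uses the quadratic part of the penalty. With infima in place of
minima, Theorem~\ref{thm:cover} and Corollary~\ref{cor:hard} hold for every
$Q\ge0$ with $Q(0)=0$ and $Q(t)=\alpha\beta$ for $\abs t\ge\sqrt\beta$.
Likewise, Theorem~\ref{thm:sum} holds for every $\rho\ge0$ with $\rho(0)=0$ and
$\rho(t)=1$ for $\abs t\ge\eps$. This includes all the relaxed sparsity
penalties of \cite[Section~4]{AW}. In particular, it recovers the known
hardness of minimizing $\norm{Tu-y}_2^2+\gamma\norm u_0$, where $\gamma>0$ and
$\norm u_0$ counts the nonzero entries of $u$.

\begin{thebibliography}{99}

\bibitem{AW} B.~Alexeev and R.~Ward, On the complexity of Mumford-Shah type
regularization, viewed as a relaxed sparsity constraint, arXiv:1001.2952, 2010.

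\bibitem{ATYC} P.~Antonante, V.~Tzoumas, H.~Yang, and L.~Carlone,
Outlier-robust estimation: hardness, minimally tuned algorithms, and
applications, arXiv:2007.15109, 2020.

\bibitem{ABSS} S.~Arora, L.~Babai, J.~Stern, and Z.~Sweedyk, The hardness of
approximate optima in lattices, codes, and systems of linear equations,
\emph{Proc.\ 34th FOCS} (1993), 724--733.

\bibitem{BAB} S.~Barratt, G.~Angeris, and S.~Boyd, Minimizing a sum of clipped
convex functions, arXiv:1910.12342, 2019.

\bibitem{BZ} A.~Blake and A.~Zisserman, \emph{Visual Reconstruction}, MIT
Press, 1987.

\bibitem{Ch} A.~Chambolle, Image segmentation by variational methods: Mumford
and Shah functional and the discrete approximations, \emph{SIAM J. Appl.\
Math.} 55 (1995), 827--863.

\bibitem{CG} Y.~Chen, D.~Ge, M.~Wang, Z.~Wang, Y.~Ye, and H.~Yin, Strong
NP-hardness for sparse optimization with concave penalty functions,
\emph{Proc.\ 34th ICML} (2017); arXiv:1501.00622.

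\bibitem{FKT} D.~Foster, H.~Karloff, and J.~Thaler, Variable selection is hard,
\emph{Proc.\ COLT} (2015), 696--709; arXiv:1412.4832.

\bibitem{GJ} M.~R. Garey and D.~S. Johnson, \emph{Computers and
Intractability}, W.~H. Freeman, 1979.

\bibitem{GG} S.~Geman and D.~Geman, Stochastic relaxation, Gibbs distributions,
and the Bayesian restoration of images, \emph{IEEE Trans.\ Pattern Anal.\
Mach.\ Intell.} 6 (1984), 721--741.

\bibitem{HC} X.~Huo and J.~Chen, Complexity of penalized likelihood estimation,
\emph{J. Stat.\ Comput.\ Simul.} 80 (2010), 747--759.

\bibitem{LJ} T.~Liu and H.~Jiang, Minimizing sum of truncated convex functions
and its applications, \emph{J. Comput.\ Graph.\ Statist.} 28 (2019), 1--10.

\bibitem{Na} B.~K. Natarajan, Sparse approximate solutions to linear systems,
\emph{SIAM J. Comput.} 24 (1995), 227--234.

\bibitem{NSID} T.~T. Nguyen, C.~Soussen, J.~Idier, and E.-H. Djermoune,
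NP-hardness of $\ell_0$ minimization problems: revision and extension to the
non-negative setting, \emph{Proc.\ SampTA} (2019).

\bibitem{SWD} M.~Storath, A.~Weinmann, and L.~Demaret, Jump-sparse and sparse
recovery using Potts functionals, arXiv:1304.4373, 2013.

\end{thebibliography}

\end{document}
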